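# Tight Bounds for Repairing Analogy Assertions Obtained from Vector Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Analogies can be used to complete description logic ontologies, and vector embeddings are a natural source of them. In the logic $\mathcal{EL}^{ana}_\bot$ of Schockaert, Ibáñez-García and Gutiérrez-Basulto, however, a set of analogies may force different concepts to be equivalent, so that some analogies have to be discarded. We determine how many can be kept when the embedding has no noise at all. Consider $m$ analogy assertions, each between four distinct concept names, which involve $n$ names in total and are exact parallelograms in an injective embedding. We show that $\Omega(n+mn^{-\alpha})$ of them can always be kept without making two names equivalent, where $\alpha=\log_2(4/3)$. This is optimal up to a constant factor for all large $n$ and all $n/4\le m\le n^3/2$. In the worst case, only $\Theta(m^{\gamma})$ assertions can therefore be kept, where $\gamma=1/(1+\alpha)\approx 0.707$. This happens even for sets in which any $m^{0.11}$ assertions can be kept together. The loss disappears if individuals may have features from several analogous domains.

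## 1 Introduction

A number of recent proposals combine description logics with knowledge that is learned from data. Ibáñez-García et al. [2020] gave a feature-based semantics for reasoning about conceptual betweenness. Schockaert et al. [2021] extended it to the logic $\mathcal{EL}^{ana}_\bot$, in which the assertion $A{\triangleright}B{::}C{\triangleright}D$ says that $A$ relates to $B$ as $C$ relates to $D$. They showed that such assertions can be used to translate and extrapolate concept inclusions. The assertions themselves are meant to be learned, for instance from word embeddings, where an analogy appears as a parallelogram [Rumelhart and Abrahamson, 1973; Mikolov et al., 2013].

Learned assertions may conflict. Schockaert et al. point to noise as a source of conflicts, and suggest probabilistic or non-monotonic extensions to deal with it. The next example shows that conflicts also arise without noise.

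**Example 1 (Collapse).** Consider the assertions

$$\textit{Village}{\triangleright}\textit{Town}{::}\textit{Pond}{\triangleright}\textit{Lake},\qquad \textit{Town}{\triangleright}\textit{City}{::}\textit{Pond}{\triangleright}\textit{Lake}.$$

Both are exact parallelograms if we represent *Village*, *Town*, *City*, *Pond* and *Lake* by the numbers $0,1,2,10,11$. In $\mathcal{EL}^{ana}_\bot$, they entail that *Village*, *Town* and *City* are equivalent (see Proposition 1).

Here it is enough to give up one assertion. Our aim is to determine how much has to be given up in general. We call a set of assertions *safe* if it does not force two of its concept names to be equivalent, and we write

$$p=\log_2 6\approx 2.585,\qquad \alpha=3-p\approx 0.415,\qquad \gamma=\frac1{1+\alpha}\approx 0.707 .$$

Take $m$ assertions between four distinct names each, which involve $n$ names and are exact parallelograms in an injective embedding. We show that they have a safe subset of size $\Omega(n+mn^{-\alpha})$, and we construct examples that match this bound throughout the range $n/4\le m\le n^3/2$. The worst case in terms of $m$ alone is thus $\Theta(m^\gamma)$. The examples limit every extension of the logic that selects among its interpretations, or puts probabilities on them, while keeping the concept names distinct. They can moreover be chosen to have no small conflicts. As a consequence, no inference rules between concept names with a bounded number of premises are complete.

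Earlier work has studied why parallelograms appear in embeddings [Ethayarajh et al., 2019; Allen and Hospedales, 2019], and how they arise from binary features [Quigley, 2026]. We go in the other direction, from parallelograms to features. The closest earlier result is the theorem of Kane and Tao [2017] that $n$ Boolean vectors form at most $n^p$ parallelograms. Once models have been translated into Boolean vectors, it yields our negative result for $m=\Theta(n^3)$. The main new ingredients are a construction that reaches the same exponent for every embedding and every set of its parallelograms, and a covering argument that gives the exact order for sparse sets.

## 2 Background

We recall the part of $\mathcal{EL}^{ana}_\bot$ that we need [Schockaert et al., 2021].

**Syntax.** Concepts are built from $\top$, $\bot$ and concept names, using conjunction, existential restriction and an in-between constructor $\bowtie$. Some concept names are designated as *natural*, and some role names as *intra-domain*. A TBox is a finite set of concept inclusions $C\sqsubseteq D$ and analogy assertions $A{\triangleright}B{::}C{\triangleright}D$. We only use analogy assertions between natural concept names, which we simply call *names*.

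**Semantics.** A *domain constrained interpretation* $\mathfrak I$ consists of:

- a classical interpretation $\mathcal I$;
- a non-empty finite set $\mathcal F$ of *features*, partitioned into *domains* $\mathcal F_1,\dots,\mathcal F_k$;
- a mapping $\pi:\Delta^{\mathcal I}\to2^{\mathcal F}$;
- a family $\mathcal X\subseteq 2^{\mathcal F}$ of forbidden combinations, with $\mathcal F\in\mathcal X$;
- an equivalence relation $\sim$ on $\{1,\dots,k\}$, with a bijection $\sigma_{(s,t)}:\mathcal F_s\to\mathcal F_t$ whenever $s\sim t$.

A set of features is *consistent* if it includes no member of $\mathcal X$. The following conditions are required.

1. Each set $\pi(d)$ is consistent.
2. Each consistent set equals $\pi(d)$ for some $d$.
3. $\sigma_{(s,t)}^{-1}=\sigma_{(t,s)}$ and $\sigma_{(t,u)}\circ\sigma_{(s,t)}=\sigma_{(s,u)}$.
4. $\sigma_{(s,t)}$ maps consistent subsets of $\mathcal F_s$ to consistent sets.
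5. If $s\sim t$, $s\ne t$, $g\in\mathcal F_s$ and $g'\in\mathcal F_t$, then $\{g,g'\}\in\mathcal X$.

For a concept $C$, let $\varphi(C)=\bigcap\{\pi(d)\mid d\in C^{\mathcal I}\}$, which is $\mathcal F$ if $C^{\mathcal I}=\emptyset$. Let $\delta(C)=\{i\mid \mathcal F_i\cap\varphi(C)\neq\emptyset\}$. We say that $C$ is *natural in* $\mathfrak I$ if $C^{\mathcal I}=\{d\mid\varphi(C)\subseteq\pi(d)\}$. The extension of $C\bowtie D$ is $\{d\mid\varphi(C)\cap\varphi(D)\subseteq\pi(d)\}$.

Let $U$ be a set of pairs $(s,t)$ with $s\sim t$, whose first components are distinct and whose second components are distinct. We write $src(U)$ and $tgt(U)$ for the sets of these components. The *domain translation* $\sigma_U$ acts as $\sigma_{(s,t)}$ on $\mathcal F_s$ for $(s,t)\in U$, and as the identity elsewhere. The set $\mu(A,B)$ consists of the translations $\sigma_U$ such that

$$\varphi(B)=\sigma_U(\varphi(A)),\qquad src(U)\subseteq\delta(A),\qquad tgt(U)\cap(\delta(A)\setminus src(U))=\emptyset. \tag{1}$$

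The assertion $A{\triangleright}B{::}C{\triangleright}D$ is satisfied if $\mu(A,B)\cap\mu(C,D)\ne\emptyset$.

A *model* of a TBox satisfies all its axioms, and the natural concepts of the TBox are natural in it. In addition, each intra-domain role $r$ must satisfy $(\exists r.C)^{\mathcal I}=\{d\mid\kappa_r(\varphi(C))\subseteq\pi(d)\}$ for all $C$. Here $\kappa_r$ is a mapping which, on consistent sets, acts separately within each domain, commutes with the bijections and preserves non-emptiness. We only use the fact that the identity is such a mapping.

**Parallelograms of Boolean vectors.** We write $\mathbf 1_S$ for the indicator vector of a set $S$, and $\mathbf 1_a$ for $\mathbf 1_{\{a\}}$. It is well known that four sets are in *analogical proportion* iff $\mathbf 1_{S_1}-\mathbf 1_{S_2}=\mathbf 1_{S_3}-\mathbf 1_{S_4}$; see [Prade and Richard, 2013] for background. We rely on the following result.

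**Theorem 1** ([Kane and Tao, 2017], Theorem 7 and Remark 9). *For any $Y_1,\dots,Y_4\subseteq\{0,1\}^\ell$, the equation $y_1+y_2=y_3+y_4$ over $\mathbb Z^\ell$ has at most $(|Y_1||Y_2||Y_3||Y_4|)^{p/4}$ solutions with $y_i\in Y_i$.*

## 3 Safe Sets of Analogies

### 3.1 Embedded TBoxes and Their Repairs

An analogy assertion is *proper* if it relates four distinct names. A mapping $w$ from names to vectors *respects* $A{\triangleright}B{::}C{\triangleright}D$ if $w(A)-w(B)=w(C)-w(D)$.

**Definition 1.** An *embedded TBox* is a finite set of proper assertions that are all respected by one injective mapping from their names to a Euclidean space.

**Definition 2.** A finite set $\mathcal T$ of analogy assertions is *safe* if, for any two distinct names $A,B$ occurring in it, some model of $\mathcal T$ has $A^{\mathcal I}\ne B^{\mathcal I}$. A *repair* of $\mathcal T$ is a safe subset. We write $\mathrm{rep}(\mathcal T)$ for the largest size of a repair.

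Safety is a minimal requirement. If a set of assertions can be added to some ontology without making two of its names equivalent, then it is safe. Upper bounds on $\mathrm{rep}(\mathcal T)$ therefore apply regardless of the ontology that is being completed.

**Example 2 (Points on a line).** Let $[n]=\{1,\dots,n\}$, and let $Q_n$ be the set of quadruples $(a,b,c,d)$ of distinct elements of $[n]$ with $a-b=c-d$. We identify each $a\in[n]$ with a name $A_a$, and each quadruple with the assertion $A_a{\triangleright}A_b{::}A_c{\triangleright}A_d$. Every subset of $Q_n$ is then an embedded TBox, and $|Q_n|=\frac23n^3-O(n^2)$.

### 3.2 From Models to Codes

Call two features *counterparts* if some $\sigma_{(s,t)}$ maps one to the other. By Condition 3, this is an equivalence relation. Let $sh(A)$ be the set of its classes that meet $\varphi(A)$. Intuitively, $sh(A)$ describes the shape of $A$, while $\delta(A)$ says in which domains this shape is placed. The *profile* of $A$ is the Boolean vector $pr(A)=(\mathbf 1_{\delta(A)},\mathbf 1_{sh(A)})$.

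**Proposition 1.** *In any domain constrained interpretation $\mathfrak I$, the mapping $pr$ respects every analogy assertion that $\mathfrak I$ satisfies. If $A$ and $B$ are natural in $\mathfrak I$ and $pr(A)=pr(B)$, then $A^{\mathcal I}=B^{\mathcal I}$.*

In Example 1, we obtain $2\,pr(\textit{Town})=pr(\textit{Village})+pr(\textit{City})$. Since these vectors are Boolean, they are equal.

A *code* for a set of names is an injective mapping from that set to $\{0,1\}^\ell$, for some $\ell\ge1$. A code can be extended to further names by giving each of them a coordinate of its own.

**Proposition 2.** *For a finite set $\mathcal T$ of analogy assertions between names, the following are equivalent:*

1. *$\mathcal T$ is safe;*
2. *some code respects all assertions in $\mathcal T$;*
3. *$\mathcal T$ has a model in which its names are non-empty and pairwise disjoint.*

*Moreover, every code $f$ for a finite set of names gives an interpretation $\mathfrak I_f$ in which these names are natural, non-empty and pairwise disjoint, and which is a model of exactly those analogy assertions between them that $f$ respects.*

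Repairs are thus compatible with any disjointness axioms between the names. Proposition 2 also shows that our bounds apply to analogical proportions between distinct sets. Combining Proposition 1 with Theorem 1 gives a first limitation.

**Corollary 1.** *If $n$ names are natural in $\mathfrak I$ and have pairwise different extensions, then $\mathfrak I$ satisfies at most $n^p$ analogy assertions between them. Hence every probability distribution over such interpretations gives some assertion in $Q_n$ a probability of $O(n^{-\alpha})$.*

## 4 The Size of Repairs

Our main result is as follows.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ with the following properties.*

1. *Every non-empty embedded TBox $\mathcal T$ with $m$ assertions, in which exactly $n$ names occur, satisfies $\mathrm{rep}(\mathcal T)\ge c_1(n+mn^{-\alpha})$.*
2. *For all sufficiently large $n$ and all integers $m$ with $n/4\le m\le n^3/2$, some such TBox satisfies $\mathrm{rep}(\mathcal T)\le c_2(n+mn^{-\alpha})$.*

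*In particular, the minimum of $\mathrm{rep}(\mathcal T)$ over all embedded TBoxes with $m$ assertions is $\Theta(m^\gamma)$.*

### 4.1 Finding Large Repairs

The exponent $\alpha$ has a simple origin. For three random bits $a,b,c$, the number $b+c-a$ is again a bit with probability $3/4$. About $\log_2 n$ bits are needed to distinguish $n$ names, and $(3/4)^{\log_2n}=n^{-\alpha}$. The next result shows that this probability can be reached, up to a constant factor, for all proper parallelograms of any embedding. It also covers approximate parallelograms. The *error* of $A{\triangleright}B{::}C{\triangleright}D$ under $w$ is $\|w(A)-w(B)-w(C)+w(D)\|$.

**Proposition 3.** *Let $w$ map $n$ names to points of a Euclidean space at pairwise distance at least $1$.*

1. *There is a random code that respects each proper assertion of error at most $1/(192n)$ with probability at least $c\,n^{-\alpha}$, for an absolute constant $c>0$.*
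2. *For $0<\varepsilon\le1/100$, there is a random code that respects each proper assertion of error at most $\varepsilon$ with probability at least $c_\varepsilon n^{-\beta}$, where $\beta=\alpha+4/\log_2\frac1{24\varepsilon}$ and $c_\varepsilon>0$ depends only on $\varepsilon$.*

The first part matches the probabilistic bound in Corollary 1. For sparse TBoxes, a different construction does better.

**Proposition 4.** *If $n$ names occur in an embedded TBox $\mathcal T$, then $\mathrm{rep}(\mathcal T)\ge n/108$.*

### 4.2 TBoxes without Large Repairs

Corollary 1 says nothing about TBoxes with fewer than $n^p$ assertions, whereas the worst case in Theorem 2 has only $\Theta(n^{1+\alpha})$. Let $\mathcal T_\rho$ contain each member of $Q_n$ independently with probability $\rho$.

**Proposition 5.** *There is an absolute constant $c_3$ such that, for all sufficiently large $n$ and all $\rho\in[n^{1-p},1]$, we have $\mathrm{rep}(\mathcal T_\rho)\le c_3\,\rho n^p$ with probability at least $1-2e^{-n}$.*

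A fixed code respects at most $\rho n^p$ members of $\mathcal T_\rho$ in expectation. The difficulty is that the code may depend on $\mathcal T_\rho$, and a direct union bound loses a factor $\log n$. To avoid this loss, we show that the part of a code that respects many assertions can be predicted from a sample of $O(\sqrt n)$ names. A name that takes part in close to $n^{p-1}$ respected assertions then costs only a constant number of bits to describe, on average.

### 4.3 Limits of Inference Patterns

One may hope that the loss is always caused by small conflicts such as the one in Example 1. This is not the case.

By a *basic statement* we mean an analogy assertion or a concept inclusion between names from $A_1,\dots,A_n$. A *derivation of width $s$* from $\mathcal T$ is a sequence of basic statements, each of which belongs to $\mathcal T$ or is entailed by at most $s$ earlier ones. For instance, when applied to names, the symmetry, transitivity and rule translation patterns of Schockaert et al. [2021] have width $2$. Their lifting rules introduce complex concepts and are not covered by this definition.

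**Proposition 6.** *For all sufficiently large $n$, there is a TBox $\mathcal T\subseteq Q_n$ with $m=\Theta(n^{1+\alpha})$ assertions such that:*

1. *$\mathrm{rep}(\mathcal T)=O(m^\gamma)$, so $\mathcal T$ entails $A_a\sqsubseteq A_b$ for some $a\ne b$;*
2. *every subset of $\mathcal T$ with at most $m^{0.11}$ assertions is safe;*
3. *no derivation of width $m^{0.11}$ from $\mathcal T$ contains an inclusion $A_a\sqsubseteq A_b$ with $a\neq b$.*

In particular, no finite list of inference patterns between basic statements is complete.

### 4.4 The Weak Semantics

Schockaert et al. [2021] also consider a *weak semantics*, which omits Condition 5. In that setting, an assertion holds in the *strong* sense if $\mu(A,B)=\mu(C,D)\ne\emptyset$.

**Proposition 7.** *Under the weak semantics, every embedded TBox has a model in which its names are non-empty and pairwise disjoint, and all its assertions hold in the strong sense.*

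They showed that rule extrapolation and lifting to conjunctions fail without Condition 5. Theorem 2 and Proposition 7 quantify what this condition costs: in the worst case, it reduces the number of usable assertions from $m$ to $\Theta(m^\gamma)$.

## 5 Conclusions

We have determined, up to a constant factor, how many proper, noise-free analogies from an embedding can be guaranteed to hold together in $\mathcal{EL}^{ana}_\bot$ without merging concept names. The worst-case loss is polynomial, and it can occur without any small conflict. More accurate parallelograms or a better choice among interpretations therefore cannot always prevent it.

Two questions remain open. First, our sparse examples contain only some of the parallelograms of their embedding, and we do not know the worst-case exponent in $m$ for TBoxes that contain all of them. Second, we do not know whether the additional term in the exponent for approximate parallelograms is necessary.

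## A Proofs

### Proof of Proposition 1

Let $\sigma_U\in\mu(A,B)$. Since $\sigma_U$ maps each feature to a counterpart, $sh(A)=sh(B)$. By (1), $\delta(B)$ is the disjoint union of $tgt(U)$ and $\delta(A)\setminus src(U)$, and $src(U)\subseteq\delta(A)$. Hence

$$\mathbf 1_{\delta(A)}-\mathbf 1_{\delta(B)}=\sum_{(s,t)\in U}(\mathbf 1_s-\mathbf 1_t).$$

Pairs with $s=t$ contribute nothing, and the other pairs can be read off from the mapping $\sigma_U$. Thus $pr(A)-pr(B)$ depends only on this mapping, which proves the first claim.

For the second claim, it suffices to show that $pr(A)$ determines $\varphi(A)$. We claim that $\varphi(A)$ consists of the features whose domain is in $\delta(A)$ and whose class is in $sh(A)$. All members of $\varphi(A)$ have these properties, and the converse is trivial if $A^{\mathcal I}=\emptyset$.

Otherwise $\varphi(A)$ is consistent. Let $g\in\mathcal F_s$ with $s\in\delta(A)$, and suppose that $g$ has a counterpart $g'\in\varphi(A)\cap\mathcal F_t$. Then $s\sim t$ and $s,t\in\delta(A)$, so $s=t$ by Condition 5. By Condition 3, $\sigma_{(s,s)}$ is the identity. Hence $g=g'\in\varphi(A)$. ∎

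### Proof of Proposition 2

We first describe a way of building models. Suppose we are given domains, forbidden combinations and bijections that satisfy Conditions 3 and 4, and a consistent set $G_A$ for each name $A$ of interest. The associated *standard interpretation* has the consistent sets as its individuals, with $\pi(d)=d$ and $A^{\mathcal I}=\{d\mid G_A\subseteq d\}$. All other concept names are empty, and every role is the identity relation.

Conditions 1 and 2 hold, and $\varphi(A)=G_A$. By induction, every concept has an extension of the form $\{d\mid G\subseteq d\}$ with $G\subseteq\mathcal F$. All concepts are therefore natural in this interpretation, and the requirement on intra-domain roles holds with $\kappa_r$ the identity.

Now let $f$ be a code of length $\ell$. Take $\mathcal F=[\ell]\times\{0,1\}$, and let each feature form its own domain. The classes of $\sim$ are the pairs $\{(i,0),(i,1)\}$, and $\mathcal X$ consists of these pairs and $\mathcal F$. Conditions 3–5 hold. Let $\mathfrak I_f$ be the standard interpretation with $G_A=\{(i,f(A)_i)\mid i\in[\ell]\}$. The sets $G_A$ are distinct maximal consistent sets, so the names are non-empty and pairwise disjoint.

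If $f(A)-f(B)=f(C)-f(D)$, then

$$U=\{((i,f(A)_i),(i,f(B)_i))\mid f(A)_i\ne f(B)_i\}$$

satisfies (1) for both $(A,B)$ and $(C,D)$. Conversely, $f(A)$ is a subvector of $pr(A)$, so by Proposition 1, $f$ respects every assertion that $\mathfrak I_f$ satisfies. This proves the final claim, and that statement 2 implies statement 3.

Clearly statement 3 implies statement 1. Finally, if $\mathcal T$ is safe, choose for each pair of distinct names a model that separates them. By Proposition 1, concatenating the profiles from these models gives a code that respects $\mathcal T$. ∎

### Proof of Proposition 3

The construction uses a random dilation followed by modular reduction, in the spirit of Erdős [1965], and quantised Gaussian projections, as in [Datar et al., 2004]. We add four correlated offsets, which make three corners of a parallelogram independent.

**Lemma 1.** *Let $w$ be as in Proposition 3. Let $q=2^\ell$, and let $t\geq 1$ be an integer with $(q/6)^t\ge8n$. There is a random code that respects each proper assertion of error at most $1/(2q)$ with probability at least $2^{-9}(6q^\alpha)^{-t}$.*

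*Proof.* We make the following independent choices:

- standard Gaussian vectors $g_1,\dots,g_t$;
- a uniform colour $\chi(A)\in\{0,1\}^2$ for each name $A$;
- uniform offsets $u_i(00),u_i(01),u_i(10)\in[0,q)$ for each $i\in[t]$.

Put $u_i(11)=u_i(01)+u_i(10)-u_i(00)$, and define

$$y_i(A)=\big(q\langle g_i,w(A)\rangle+u_i(\chi(A))\big)\bmod q\ \in[0,q).$$

Call $A$ *crowded* if there is a name $B\neq A$ such that, for every $i$, the number $\langle g_i,w(A)-w(B)\rangle$ is within $1/q$ of an integer. The vector $f(A)$ consists of $\chi(A)$, the $\ell$ binary digits of each $\lfloor y_i(A)\rfloor$, and one coordinate for each crowded name $X$, which is $1$ iff $A=X$. Two distinct names with the same colour and the same digits are crowded, so $f$ is always injective.

A normal density $\psi$ with variance at least $1$ is unimodal, and thus satisfies $\sum_{j\in\mathbb Z}\psi(x+j)\le1+\max\psi\le3/2$ for all $x$. A variable with this density is within $1/q$ of an integer with probability at most $3/q$. Each name is therefore crowded with probability at most $n(3/q)^t\le2^{-t}/8$.

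Fix a proper assertion $A{\triangleright}B{::}C{\triangleright}D$ of error at most $1/(2q)$. The numbers

$$\eta_i=q\langle g_i,w(A)-w(B)-w(C)+w(D)\rangle$$

are independent centred normal variables with standard deviation at most $1/2$. Each satisfies $|\eta_i|\le1/2$ with probability at least $1/2$. Hence, with probability at least $2^{-t}-4\cdot2^{-t}/8=2^{-t-1}$, all $|\eta_i|\le 1/2$ and none of the four names is crowded. Independently, with probability $2^{-8}$, the colours of $A,B,C,D$ are $00,01,10,11$.

Fix Gaussian vectors and colours with these properties. The colour coordinates and the coordinates for crowded names then respect the assertion. Over the choice of the offsets, the $3t$ numbers $y_i(A),y_i(B),y_i(C)$ are independent and uniform in $[0,q)$, and

$$y_i(D)\equiv y_i(B)+y_i(C)-y_i(A)+\eta_i\pmod q.$$

For a given $i$, let $a,b,c$ be the integer parts of $y_i(A),y_i(B),y_i(C)$, and let $a',b',c'$ be their fractional parts. Consider two independent events.

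- In every binary position $j$, we have $b_j+c_j-a_j\in\{0,1\}$. This has probability $(3/4)^\ell=q^{-\alpha}$.
- We have $b'+c'-a'+\eta_i\in[0,1)$. The variable $b'+c'-a'$ lies in each of $[0,\frac12)$ and $[\frac12,1)$ with probability $1/3$, and $[-\eta_i,1-\eta_i)$ includes one of these intervals. So this event has probability at least $1/3$.

If both occur, then $\lfloor y_i(D)\rfloor=b+c-a$, and its digits are $b_j+c_j-a_j$. Altogether, $f$ respects the assertion with probability at least $2^{-8}\cdot2^{-t-1}\cdot(q^{-\alpha}/3)^t$. ∎

For the first part of the proposition, take $t=1$ and the power of two $q$ with $48n\le q<96n$.

For the second part, take the power of two $q$ with $\frac1{4\varepsilon}<q\le\frac1{2\varepsilon}$, and $t=\lceil\log(8n)/\log(q/6)\rceil$. The probability in Lemma 1 is then at least $2^{-9}(6q^\alpha)^{-1}(8n)^{-\beta'}$, where

$$\beta'=\frac{\log(6q^\alpha)}{\log(q/6)}=\alpha+\frac{(1+\alpha)\log_26}{\log_2(q/6)}\le\beta. \qquad ∎$$

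### Proof of Proposition 4

Let $w$ be an injective mapping that respects $\mathcal T$. Let $\mathcal T_1$ be a minimal subset of $\mathcal T$ in which all $n$ names occur. Then $|\mathcal T_1|\ge n/4$, and each member of $\mathcal T_1$ contains a name that occurs in no other member. Choose one such name as its *head*. After naming the four concepts suitably, the equation of the assertion reads $w(D)=w(B)+w(C)-w(A)$, where $D$ is the head and $A,B,C$ are not heads.

Colour the names that are not heads independently and uniformly with $1,2,3$. Keep the assertions in which $A,B,C$ have colours $1,2,3$ respectively. Some colouring keeps at least $|\mathcal T_1|/27\ge n/108$ assertions. Let $V$ be its set of names of colour $1$.

Put $f(X)=\mathbf 1_X$ if $X$ has colour $1$ or $2$, and $f(X)=\mathbf 1_X+\mathbf 1_V$ if $X$ has colour $3$. For the head $D$ of a kept assertion, put

$$f(D)=f(B)+f(C)-f(A)=\mathbf 1_{\{B,C\}\cup(V\setminus\{A\})}.$$

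The coloured names have distinct vectors. Only the vectors of heads involve both a name of colour $2$ and a name of colour $3$. Moreover, $f(D)$ determines $A,B,C$, hence $w(D)$, and hence $D$. So $f$ is a code that respects the kept assertions, and Proposition 2 applies. ∎

### Proof of Proposition 5

We cover the repairs of $Q_n$ by sets from small families, as in the container method [Balogh et al., 2015; Saxton and Thomason, 2015]. We do this at several scales, as in chaining [Talagrand, 2005]. The idea of approximating a convolution by a random sample is familiar from [Croot and Sisask, 2010]. No results from these works are needed. Throughout, $n$ is sufficiently large.

For a finite subset $\Gamma$ of a real vector space, let

$$\nu(z)=|\{(z_1,z_2,z_3)\in\Gamma^3\mid z_1+z_2-z_3=z\}|.$$

Given $R_1,R_2,R_3\subseteq\Gamma$, let $\hat\nu(z)$ be the number of these triples that lie in $R_1\times R_2\times R_3$.

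**Lemma 2.** *If $|\Gamma|\le n$, there are sets $R_1,R_2,R_3\subseteq\Gamma$, each of size at most $3\sqrt n$, with the following property. Whenever $\nu(z)\ge n^{1.55}$, we have $\hat\nu(z)>0$, and every $z'$ with $\hat\nu(z')\ge\hat\nu(z)$ satisfies $\nu(z')\ge\nu(z)/72$.*

*Proof.* Let $X$ be a sum of independent random variables with values in $[0,b]$. By convexity, $\mathbb E\,e^{X/b}\le e^{2\mathbb EX/b}$ and $\mathbb E\,e^{-X/b}\le e^{-\mathbb EX/(2b)}$. With $u=6\ln n$, Markov's inequality shows that

$$\tfrac12\mathbb EX-bu\le X\le2\,\mathbb EX+bu \tag{2}$$

fails with probability at most $2n^{-6}$.

Put each element of $\Gamma$ in each $R_i$ independently with probability $\tau=n^{-1/2}$. We apply (2) a total of $O(n^4)$ times, so with positive probability all applications succeed. First, $|R_i|\le2\sqrt n+u\le3\sqrt n$.

Next, consider any of the at most $n^3$ points $z$ with $\nu(z)>0$. Let $X_i$ be the number of triples for $z$ with $z_j\in R_j$ for all $j\le i$. Thus $X_0=\nu(z)$ and $X_3=\hat\nu(z)$. Given $R_1,\dots,R_{i-1}$, the variable $X_i$ has mean $\tau X_{i-1}$. It is a sum of independent terms, one for each possible value of $z_i$. Any two entries of a triple determine the third, which gives the following bounds $b_i$ on these terms.

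- For $X_1$, we can take $b_1=n$.
- For $X_2$, we can take $b_2=3\sqrt n\geq|R_1|$.
- For $X_3$, fix $z_3$. The triples with this third entry have distinct first entries and distinct second entries. The number of them that are counted by $X_2$ is therefore binomial with mean at most $n\tau^2=1$. Applying (2) for each $z_3$, we can take $b_3=2+u$.

By (2), $\frac12\tau X_{i-1}-b_iu\le X_i\le2\tau X_{i-1}+b_iu$ for $i=1,2,3$. Combining these inequalities gives

$$\nu(z)/8-E\le\tau^{-3}\hat\nu(z)\le8\nu(z)+E,\qquad E=O(n^{3/2}\ln^2n).$$

This also holds when $\nu(z)=0$. If $\nu(z)\ge n^{1.55}$, the left-hand side is positive. If moreover $\hat\nu(z')\ge\hat\nu(z)$, then $8\nu(z')\ge\nu(z)/8-2E\ge\nu(z)/9$. ∎

For a code $f$ for $[n]$, let $Q(f)$ be the set of members of $Q_n$ that $f$ respects. The *vector* of a quadruple $(a,b,c,d)$ is $\mathbf 1_a-\mathbf 1_b-\mathbf 1_c+\mathbf 1_d\in\mathbb R^n$.

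**Lemma 3.** *Let $K=300$. There are families $\mathcal H_t$ of subsets of $Q_n$, for integers $t\ge n$, such that $|\mathcal H_t|\le e^{Kt}$ and the following holds. For every code $f$ for $[n]$, the set $Q(f)$ is a finite union of sets $H_j\in\mathcal H_{t_j}$, and there are numbers $\theta_j>0$ with*

$$|H_j|\le Kn^pe^{-\theta_j}\qquad\text{and}\qquad\sum_j t_j/\theta_j\le Kn .$$

*Proof.* For each code $f$, we split $Q(f)$ into pieces and give each piece a cost. The family $\mathcal H_t$ consists of all pieces of cost $t$ that arise from some code.

*Step 1: removing names that occur rarely.* For $W\subseteq[n]$, let $\Gamma=\{(a,f(a))\mid a\in W\}$, and define $\nu$ from this set. In a parallelogram, each corner is the sum of its two neighbours minus the opposite corner. Hence

$$\text{each } a\in W\text{ occurs in at most }4\,\nu(a,f(a))\text{ members of }Q(f)\cap W^4. \tag{3}$$

Start with $W=[n]$. As long as some $a\in W$ has $\nu(a,f(a))<n^{1.55}$, remove it and recompute $\Gamma$ and $\nu$. From now on, $W$, $\Gamma$ and $\nu$ refer to the outcome, so that $\nu(z)\ge n^{1.55}$ for all $z\in\Gamma$.

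The first piece is $H_*=Q(f)\setminus W^4$. By (3), it has size at most $4n^{2.55}=4n^pe^{-\theta_*}$, where $\theta_*=(p-2.55)\ln n$. We give it the cost $t_*=\lceil n\ln n\rceil$, so that $t_*/\theta_*\le30n$.

If the vector of a member of $Q_n$ is a linear combination of vectors from $Q(f)$, then $f$ respects that member too. So $Q(f)$ is determined by at most $n$ of its members. Taking the choice of $W$ into account, there are at most $(n^3+1)^n2^n\le e^{4t_*}$ possible pieces $H_*$.

*Step 2: shortening the code.* Choose $R=(R_1,R_2,R_3)$ by Lemma 2. Every $z\in\Gamma$ has $\hat\nu(z)>0$, and thus lies in the span of $R_1\cup R_2\cup R_3$. The span of $f(W)$ therefore has dimension at most $\ell=\lfloor9\sqrt n\rfloor$. Hence the projection onto some set of at most $\ell$ coordinates is injective on this span.

On $W$, replace $f$ by this projection, padded with zeros to length $\ell$, and transform $\Gamma$ and $R$ accordingly. The transformation is linear and injective on the span of $\Gamma$. It thus preserves $Q(f)\cap W^4$, the counts $\nu$ and $\hat\nu$, and the property from Lemma 2.

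Now $\Gamma$ lies in the set $Z=[n]\times\{0,1\}^\ell$, which does not depend on $f$. There are at most $(|Z|+1)^{9\sqrt n}\le e^{60n}$ possibilities for $R$.

*Step 3: ranking the candidates.* List $Z$ in order of non-increasing $\hat\nu$, breaking ties lexicographically. This list depends only on $R$.

Suppose that $z\in\Gamma$ has position $i$. By Lemma 2, each of the first $i$ points $z'$ has $\nu(z')\ge\nu(z)/72$. Let $Y\subseteq\{0,1\}^\ell$ be the set of second components of these points. Each triple counted by one of these numbers $\nu(z')$ gives a solution of $y_1+y_2=y_3+y_4$ with $y_1,y_2,y_3\in f(W)$ and $y_4\in Y$. A triple is counted for only one $z'$, and different triples give different solutions because $f$ is injective. By Theorem 1,

$$i\,\nu(z)/72\le(n^3i)^{p/4}.$$

Since $1-p/4>1/3$, it follows that for $i\geq n$,

$$\nu(z)\le72\,n^{p-1}(n/i)^{1-p/4}\le72\,n^{p-1}(n/i)^{1/3}. \tag{4}$$

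*Step 4: the remaining pieces.* For $j\ge0$, let $Z_j$ consist of the points with position at most $n\exp(6\cdot2^j)$. The *level* of a name $a\in W$, and of the point $(a,f(a))$, is the least $j$ with $(a,f(a))\in Z_j$. Let $n_j$ be the number of names of level $j$. Let $H_j$ consist of the members of $Q(f)\cap W^4$ in which the highest level of a name is $j$. Only finitely many of these pieces are non-empty. Put

$$\theta_j=2^j,\qquad t_j=(j+1)n+\sum_{i\le j}2^in_i .$$

For $j\ge1$, a point of level $j$ has position greater than $n\exp(3\cdot2^j)$. By (3) and (4), $|H_j|\le288\,n^pe^{-\theta_j}$. For $j=0$, the same bound follows from Theorem 1, which gives $|H_0|\le n^p$. Furthermore,

$$\sum_{j\geq0}\frac{t_j}{\theta_j}=n\sum_{j\ge0}\frac{j+1}{2^j}+\sum_i n_i\sum_{j\ge i}2^{i-j}\le6n .$$

Including $H_*$, the sum is at most $36n$.

It remains to count the pieces $H_j$ of a given cost $t$. Such a piece is determined by the sets of points of $\Gamma$ of levels $0,\dots,j$. There are at most $e^{60n}\le e^{60t}$ choices for $R$. Since $j+1\le t/n$, there are at most $(n+2)^{t/n}\le e^t$ choices for $j$ and $n_0,\dots,n_j$. Given these, the number of choices for the sets of points is at most

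$$\prod_{i\le j}\frac{|Z_i|^{n_i}}{n_i!}\le\prod_{i\le j}\frac{n^{n_i}}{n_i!}\exp(6\cdot2^in_i)\le\prod_{i\le j}\exp(n+6\cdot2^in_i)\le e^{6t}.$$

Thus $|\mathcal H_t|\le e^{67t}+e^{4t}\le e^{Kt}$. ∎

We now prove the proposition. Let $M=\rho n^p$, so that $M\ge n$. For $H\in\mathcal H_t$ with $0<|H|<Kn^p$, put $\theta(H)=\ln(Kn^p/|H|)$ and $X_H=|\mathcal T_\rho\cap H|$. Then

$$\mathbb E\,e^{\theta(H)X_H}\le\exp\big(\rho|H|e^{\theta(H)}\big)=e^{KM}.$$

So the inequality $\theta(H)X_H\le KM+(K+1)t$ fails with probability at most $e^{-(K+1)t}$. By the union bound, it holds for all such $t$ and $H$ except with probability $\sum_{t\ge n}e^{-t}\le2e^{-n}$. In that case, since $t\ge n$ and $M\ge n$,

$$X_H\le(2K+1)\,\frac Mn\cdot\frac t{\theta(H)}.$$

By Proposition 2, every repair of $\mathcal T_\rho$ is included in some $Q(f)$. The non-empty pieces given by Lemma 3 satisfy $\theta(H_j)\ge\theta_j$. Summing over them, we find $|\mathcal T_\rho\cap Q(f)|\le(2K+1)KM$. ∎

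### Proof of Theorem 2

For the first part, scale the embedding so that all distances are at least $1$. The random code from the first part of Proposition 3 respects at least $c\,mn^{-\alpha}$ assertions in expectation. By Propositions 2 and 4, $\mathrm{rep}(\mathcal T)\ge\max\{n/108,\ c\,mn^{-\alpha}\}$.

For the second part, let $\rho=\min\{1,\max\{n^{1-p},4m/n^3\}\}$. For large $n$ we have $|Q_n|\ge n^3/2\geq m$. If $\rho<1$, the expected size of $\mathcal T_\rho$ is at least $2m$. In either case, $|\mathcal T_\rho|\ge m$ with probability tending to $1$. Fix such an outcome that also satisfies the bound of Proposition 5.

Let $\mathcal S$ consist of $\lceil n/4\rceil$ quadruples of the form $(a,a+1,a+2,a+3)$ that together cover $[n]$. Choose $\mathcal T$ of size $m$ with $\mathcal S\subseteq\mathcal T\subseteq\mathcal S\cup\mathcal T_\rho$. Exactly $n$ names occur in $\mathcal T$, and

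$$\mathrm{rep}(\mathcal T)\le\lceil n/4\rceil+c_3\rho n^p=O(n+mn^{-\alpha}).$$

Finally, $n+mn^{-\alpha}\ge m^\gamma$ for every $n$, since $1-\alpha\gamma=\gamma$. For large $m$, the second part with $n=\lceil m^\gamma\rceil$ gives the matching bound. ∎

### Proof of Proposition 6

Let $\rho=n^{1-p}$ and $s_0=n^{0.16}$. A name is *private* in a set $S\subseteq Q_n$ if it occurs in exactly one member of $S$. We call $S$ *bad* if $2\le|S|\le s_0$ and $S$ has at most $\max\{|S|,4\}$ private names. The span and rank of $S$ are those of the vectors of its members.

**Lemma 4.** *The expected number of inclusion-minimal bad subsets of $\mathcal T_\rho$ is $o(n)$.*

*Proof.* Let $S$ be a minimal bad set with $s$ members and $v$ names, of which $P$ are private. Counting occurrences gives $v\le2s+P/2$. Every non-empty proper subset of $S$ has a private name, whereas the support of a linear dependency has none. So either $S$ has rank $s$, or it has rank $s-1$ and $P=0$.

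The number of sets with $s$ members, $v$ names and rank at least $h$ is at most

$$\frac{v^{4s}\,n^{v-h}}{v!\,s!}.$$

Indeed, numbering the members and the names of such a set gives a pattern in $[v]^{4s}$, together with a solution in $[n]^v$ of the linear system of that pattern. Each of these systems has at most $n^{v-h}$ solutions in $[n]^v$.

For $s\in\{2,3\}$, the number of names exceeds the rank by at most $s+2$. These sets contribute $O(n^{s+2}\rho^s)=O(n^{6-2p})=o(n)$ to the expectation.

For $4\le s\le s_0$, we have $v\le5s/2$, and the rank is at least $s-1$. Using $x!\ge(x/e)^x$, the number of sets for given $s$ and $v$ is at most

$$L^ss^{3s-v}n^{v-s+1}\le n\,(Ls^{1/2}n^{3/2})^s$$

for an absolute constant $L$. We have $s^{1/2}n^{3/2}\rho\le n^{2.58-p}\le n^{-0.004}$. These sets thus contribute at most $n\sum_{s\ge4}3s\,(Ln^{-0.004})^s=o(n)$. ∎

With probability tending to $1$, the set $\mathcal T_\rho$ has $\Theta(n^{4-p})=\Theta(n^{1+\alpha})$ members, has at most $n$ minimal bad subsets, and satisfies $\mathrm{rep}(\mathcal T_\rho)\le c_3n$. Fix such an outcome and delete one member of each minimal bad subset. The resulting TBox $\mathcal T$ has $m=\Theta(n^{1+\alpha})$ members and no bad subsets. It satisfies the first claim of the proposition, and $m^{0.11}\le s_0$ for large $n$.

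**Lemma 5.** *Let $S\subseteq\mathcal T$ with $|S|\le s_0$.*

1. *Every non-zero vector in the span of $S$ with at most four non-zero entries is a multiple of the vector of a member of $S$.*
2. *The real solution space of the system $x_a+x_d=x_b+x_c$, for $(a,b,c,d)\in S$, is spanned by the solutions in $\{0,1\}^n$.*

*Proof.* A combination of two or more members of $S$ with non-zero coefficients is non-zero on all their private names. There are at least five of these, which proves the first claim.

We prove the second claim by induction on $|S|$. It is clear for $S=\emptyset$. Otherwise $S$ has more than $|S|$ private names, so some member $(a,b,c,d)$ contains two of them. By the symmetries of its equation, we may assume that they are $c,d$ or that they are $b,c$. Let $S'$ be $S$ without this member.

Every Boolean solution of $S'$ can be turned into a Boolean solution of $S$ by changing only the two private coordinates. In the first case we set $(x_c,x_d)=(x_a,x_b)$, and in the second case we set $(x_b,x_c)=(x_a,x_d)$.

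Let $x$ be a real solution of $S$. By induction, it is a linear combination of Boolean solutions of $S'$. Subtracting the same combination of the modified solutions leaves a solution of $S$ that is supported on the two private coordinates. In the first case, this is a multiple of the Boolean solution $\mathbf 1_c+\mathbf 1_d$.

In the second case, it is a multiple of $\mathbf 1_b-\mathbf 1_c$. By the first claim, $\mathbf 1_a-\mathbf 1_d$ is not in the span of $S'$. By induction, $S'$ therefore has a Boolean solution $y$ with $y_a\ne y_d$. Setting $(y_b,y_c)$ to $(1,0)$ and to $(0,1)$ gives two Boolean solutions of $S$ whose difference is $\mathbf 1_b-\mathbf 1_c$. ∎

For $S$ as in Lemma 5, let $f_S(a)$ be the list of values $x_a$ over all Boolean solutions $x$ of $S$. By the second claim of the lemma, a vector $u\in\mathbb R^n$ satisfies $\sum_au_af_S(a)=0$ iff it is in the span of $S$. By the first claim, $f_S$ is injective. Hence $S$ is safe, which proves the second claim of the proposition.

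For the third claim, we use a closure argument of the kind given by Casanova et al. [1984] for database dependencies. Let $\mathcal T^*$ consist of the inclusions $A_a\sqsubseteq A_a$, and of all analogy assertions between $A_1,\dots,A_n$ whose vector is a multiple, possibly zero, of the vector of a member of $\mathcal T$.

Suppose that a basic statement is entailed by at most $s_0$ members of $\mathcal T^*$. Choose $S\subseteq\mathcal T$ with $|S|\le s_0$ whose span contains the vectors of the analogy assertions among these premises. By Proposition 2, $\mathfrak I_{f_S}$ is a model of the premises, so it satisfies the statement. If the statement is an inclusion, it is of the form $A_a\sqsubseteq A_a$, since the names are non-empty and disjoint. If it is an analogy assertion, its vector is in the span of $S$, so it belongs to $\mathcal T^*$ by Lemma 5. Every derivation of width $s_0$ from $\mathcal T$ thus stays within $\mathcal T^*$. ∎

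### Proof of Proposition 7

Consider the equations $x_A-x_B=x_C-x_D$ given by the TBox. Their real solution space has a rational basis. Since the TBox is embedded, this space is not included in any hyperplane $x_A=x_B$ with $A\ne B$. Hence there is an integer solution with pairwise distinct entries. Reducing it modulo a sufficiently large $N\ge2$ gives an injective mapping $w$ into $\mathbb Z_N$ that satisfies the equations.

Let $\mathcal F=\mathbb Z_N\times\mathbb Z_N$, with domains $\mathcal F_i=\{i\}\times\mathbb Z_N$. All domains are analogous, with $\sigma_{(i,j)}(i,x)=(j,x)$. For $a\in\mathbb Z_N$, put $G_a=\{(x+a,x)\mid x\in\mathbb Z_N\}$. Let $\mathcal X$ consist of the sets that are not included in any $G_a$. Condition 3 is clear. Condition 4 holds because the consistent subsets of a domain are exactly those with at most one element.

Take the standard interpretation, from the proof of Proposition 2, with $\varphi(A)=G_{w(A)}$. The sets $G_a$ are distinct maximal consistent sets, so the names are non-empty and pairwise disjoint.

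Domain translations preserve the second component of a feature. A translation therefore maps $G_a$ to $G_b$ iff it moves each domain $i$ to $i+b-a$. This translation satisfies (1), since $G_a$ meets every domain. Thus $\mu(A,B)$ has exactly one element, which depends only on $w(B)-w(A)$. All assertions of the TBox therefore hold in the strong sense. ∎
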